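# THE NUMBER OF WORKING SET CHANGES OF THE SOR METHOD FOR THE LEAST TWO-NORM SOLUTION OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lucidi's finite algorithm for the least 2-norm solution of a linear program applies successive overrelaxation (SOR) to the dual of a quadratic perturbation with parameter $\varepsilon$. The constraints with positive multipliers, which we call the working set, are its guess of the active set. We bound the number of times this guess changes during a run with constant $\varepsilon$, for a fixed program and starting point, as $\varepsilon\to0$.

For every matrix with $m$ nonzero rows and almost every right-hand side, a solvable program produces only $O(\log^m(1/\varepsilon))$ changes. For exceptional right-hand sides there can be $\Omega(1/\varepsilon)$ changes, even under Lucidi's nondegeneracy assumptions.

The exponent must grow linearly with $m$. For every relaxation factor $\omega\in(0,2)$ and every $\ell$, we construct an open set of nondegenerate programs with $m=\kappa(\omega)\ell$ rows that produce $\Omega(\log^\ell(1/\varepsilon))$ changes from suitable starting points. One can take $\kappa=3$ when $\omega\ge3/2$. For $\omega=1$ we also give examples with the zero starting point, that is, for Dykstra's algorithm.

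AMS (MOS) Subject Classifications: 90C05, 90C20

Key Words: Linear programming, Quadratic perturbation, SOR, Active set identification

## SIGNIFICANCE AND EXPLANATION

With a small perturbation, SOR may need very many iterations to find the active constraints. For almost all right-hand sides it revises its guess in only a tiny fraction of them. Unlike a pivotal method, however, it can return to the same wrong guess an unbounded number of times as the perturbation decreases, and small changes of the data do not prevent this.

## 1. INTRODUCTION

A sufficiently small quadratic perturbation of a solvable linear program yields its least 2-norm solution [1], [2], and the dual of the perturbed problem is well suited to SOR [3]. Lucidi [4] obtains finite termination by reading a working set from the SOR multipliers and solving the associated linear system. For each small $\varepsilon$, the working set is eventually correct if linear independence and strict complementarity hold at the solution [4, Proposition 3]. The admissible values of $\varepsilon$ are not known beforehand, so one must be prepared to use very small ones. It would therefore be a natural strengthening of [4] to bound the number of successive guesses independently of $\varepsilon$. We show that this is impossible, and we find the generic worst-case growth up to a constant factor in the exponent.

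Earlier analyses of this iteration, which includes Hildreth's method and Dykstra's algorithm for half-spaces, concern the number of sweeps. Its eventual linear convergence is established in [5] and [6]. Arbitrarily long stalls are exhibited in [7], and a way to jump over them is proposed in [8]. We know of no earlier general bound on the number of working set changes that improves on the number of sweeps. For the entropic perturbation of transportation problems, Wang [9] shows that the Sinkhorn iterates approach a simplex-like path with finitely many phases as the perturbation vanishes. Our examples show that the number of phases of SOR can be unbounded.

Two ideas come from elsewhere. Multipliers that drift linearly while the primal iterates converge were studied by Dax [10] for inconsistent inequalities. Paths that spiral into the vertex of a three-dimensional orthant are known in the theory of oblique reflection, from Bernard and El Kharroubi [11] (see also [12]). We realize such spirals by SOR and nest them to any depth.

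Section 2 sets up the problem. Section 3 describes the iteration while a given group of multipliers stays positive. Section 4 proves the upper bound and shows that it needs a genericity assumption. Section 5 proves the lower bound. All statements concern a run with constant $\varepsilon$, as in one stage of Algorithm I of [4].

We write $\|\cdot\|$ for the 2-norm, $E$ for the identity matrix, $e_i$ for a unit vector and $\mathbf 1$ for a vector of ones. Row $i$ of $G$ is $G_i$, the rows with indices in $F$ form $G_F$, and $\operatorname{span}G_F$ is the row space of $G_F$. Constants may depend on the program, on $\omega$ and on the starting point, but never on $\varepsilon$.

We use Hoffman's bound [13]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining equations and inequalities, and the constant depends only on their coefficient matrix. In particular, the least 2-norm point of a polyhedron is a continuous function of the right-hand side, on the closed set of right-hand sides for which the polyhedron is nonempty.

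## 2. PROBLEM FORMULATION

Let $A\in R^{m\times n}$ have no zero row. Assume that the linear program

$$\max\ c^Tx\quad\text{s.t.}\quad Ax\le b,\ \ x\ge0 \tag{1}$$

is solvable, and let $\bar x$ be its least 2-norm solution. Put

$$G=\begin{bmatrix}A\\-E\end{bmatrix},\qquad h=\begin{bmatrix}b\\0\end{bmatrix},\qquad y=\begin{bmatrix}u\\v\end{bmatrix}.$$

The last $n$ rows are the *sign constraints*. The LPSOR Algorithm of [4] minimizes $\frac12\|G^Ty-c\|^2+\varepsilon h^Ty$ over $y\ge0$. It starts from $y^0\ge0$, uses a factor $\omega\in(0,2)$, and in each *sweep* performs, for $i=1,\dots,m+n$,

$$y_i\leftarrow\Big(y_i-\frac{\omega}{\|G_i\|^2}\big(G_i(G^Ty-c)+\varepsilon h_i\big)\Big)_+ .$$

Sweep $k$ leads from $y^k$ to $y^{k+1}$. The working set and its number of changes are

$$W^k=\{i:y_i^k>0\},\qquad \nu(\varepsilon)=|\{k:W^{k+1}\ne W^k\}|.$$

Up to the signs and order of its rows, $G_{W^k}$ is the matrix $B^k$ used in the stopping test of [4].

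We use the scaled quantities

$$t=1/\varepsilon,\qquad z^k=ty^k,\qquad x^k=tc-G^Tz^k,\qquad \Delta^k=z^{k+1}-z^k .$$

Write $Q=GG^T=L+D+L^T$, with $D$ diagonal and $L$ strictly lower triangular, and put $M=D/\omega+L$. A sweep is then characterized by

$$w^k:=M\Delta^k+h-Gx^k\ge0,\qquad z^{k+1}\ge0,\qquad (w^k)^Tz^{k+1}=0. \tag{2}$$

With $\gamma=(1/\omega-1/2)\min_iD_{ii}>0$, we also have

$$w^k=h+(M-Q)\Delta^k-Gx^{k+1},\qquad r^TMr-\tfrac12r^TQr\ge\gamma\|r\|^2\ \text{ for all } r. \tag{3}$$

REMARK 1. For $\omega=1$ and $y^0=0$, the points $x^k$ are those of Dykstra's algorithm for projecting $c/\varepsilon$ onto the feasible set of (1).

## 3. PROPERTIES OF THE SOR ITERATES

We first show that the scaled steps soon become bounded.

PROPOSITION 1. There are a constant $C$ and an index $k_0=O(\log t)$ such that $\|z^{k_0}\|=O(t)$ and

$$\|x^k\|\le C,\qquad\|\Delta^k\|\le C\qquad(k\ge k_0).$$

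If $x^0=O(1)$, one can take $k_0=0$.

PROOF. By (2), $(w^k)^T\Delta^k\le0$. Expanding the square and using (3) gives

$$\tfrac12\|x^{k+1}\|^2+h^Tz^{k+1}\le\tfrac12\|x^k\|^2+h^Tz^k-\gamma\|\Delta^k\|^2. \tag{4}$$

It follows that

$$\|x^{k+1}\|^2+\gamma\|\Delta^k\|^2\le\|x^k\|^2+\|h\|^2/\gamma. \tag{5}$$

The dual of (1) is feasible. Hoffman's bound therefore gives $z^*\ge0$ with $G^Tz^*=tc$ and $\|z^*-z^{k+1}\|\le H\|x^{k+1}\|$, where $H$ depends only on $G$. Put $h'=h+(M-Q)\Delta^k$. By (2) and (3),

$$\|x^{k+1}\|^2=(z^*-z^{k+1})^T(h'-w^k)\le H\|x^{k+1}\|\,\|h'\|.$$

Thus $\|x^{k+1}\|^2=O(1+\|\Delta^k\|^2)$. Substitution in (5) gives $\|x^{k+1}\|^2\le\theta^2\|x^k\|^2+O(1)$ for a constant $\theta\in(0,1)$. Hence $\|x^k\|$, and by (5) also $\|\Delta^k\|$, is $O(1+\theta^k\|x^0\|)$. The assertions follow because $x^0$ and $z^0$ are $O(t)$. ∎

A constraint whose multiplier stays positive acts as an equation. For an index set $F$ define

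$$X_F(h')=\{x:Gx\le h',\ G_Fx=h'_F\}.$$

A *steady state* for $F$ is a triple $(d,\hat x,\hat w)$ such that

i) $G^Td=0$, and $d_i\ge0$ for $i\notin F$;

ii) $\hat x$ is the least 2-norm point of $X_F(h+Md)$;

iii) $\hat w=h+Md-G\hat x$ and $\hat w^Td=0$.

A steady state always exists. Indeed, $M$ is positive definite, so the complementarity problem for $h+Md$ over the cone defined by i) is solvable. Its solution satisfies $(h+Md)^Td=0$, and $(h+Md)^Td'\ge0$ for every $d'$ in that cone. By Farkas' lemma $X_F(h+Md)$ is nonempty, and iii) follows. If $X_F(h)\neq\emptyset$, we take $d=0$.

We call $F$ *admissible* if $c\in\operatorname{span}G_F$. Sweep $k$ *respects* $F$ if $F\subseteq W^{k+1}$. Given a steady state, put

$$S=\{i:\hat w_i>0\},\qquad V^k=\tfrac12\|x^k-\hat x\|^2+\hat w^Tz^k\ge0 .$$

Sweep $k$ is *$\delta$-calm* if

$$\|\Delta^k-d\|\le\delta,\qquad\|x^{k+1}-\hat x\|\le\delta,\qquad z^{k+1}_S=0 .$$

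PROPOSITION 2. Let $F$ be admissible and fix a steady state for it.

a) If sweep $k$ respects $F$, then $V^{k+1}\le V^k-\gamma\|\Delta^k-d\|^2$.

b) For every $\delta>0$ there is $\rho>0$, independent of $\varepsilon$ and $y^0$, with the following property. If sweeps $k,\dots,l$ respect $F$ and $\|\Delta^k-d\|\le\rho$, then all of them are $\delta$-calm.

PROOF. a) Put $r=\Delta^k-d$. Since $G^Td=0$ and $\hat w^Td=0$,

$$V^{k+1}-V^k=r^T\big(\hat w-G(x^k-\hat x)\big)+\tfrac12r^TQr=r^Tw^k-r^TMr+\tfrac12r^TQr .$$

We have $w^k_F=0$, and $z^k+d\ge0$ outside $F$. Hence $r^Tw^k=-(z^k+d)^Tw^k\le0$, and (3) gives the result.

b) Put $h'=h+Md+(M-Q)r$, so that $w^k=h'-Gx^{k+1}$. By admissibility, $x^{k+1}=-G^Tz'$ for a vector $z'$ that agrees with $z^{k+1}$ outside $F$. Together with (2), these are the KKT conditions which say that $x^{k+1}$ is the least 2-norm point of $X_F(h')$.

By continuity, $x^{k+1}\to\hat x$ and $w^k\to\hat w$ as $r\to0$. Moreover, $w^k_S>0$ forces $z_S^{k+1}=0$. So there is $\rho_1(\delta)>0$ such that a sweep which respects $F$ and has $\|r\|\le\rho_1(\delta)$ is $\delta$-calm.

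Choose $0<\delta'\le\delta$ with $\delta'^2/2\le\gamma\rho_1(\delta)^2$, and let $\rho=\rho_1(\delta')$. Then sweep $k$ is $\delta'$-calm, and $V^{k+1}\le\gamma\rho_1(\delta)^2$. By a), each of the later sweeps has $\|r\|\le\rho_1(\delta)$. ∎

## 4. AN UPPER BOUND FOR ALMOST ALL RIGHT-HAND SIDES

The next result specifies the exceptional right-hand sides.

PROPOSITION 3. There is a finite union $\mathcal H\subset R^m$ of hyperplanes, depending only on $A$ and $\omega$, with the following property. For $b\notin\mathcal H$ there is $\delta>0$ such that, if two consecutive sweeps respect an admissible set $F$ and are $\delta$-calm for it, then the second does not change the working set.

PROOF. For an index set $I$ consider the system

$$\operatorname{supp}d\subseteq I,\qquad G^Td=0,\qquad x\in\operatorname{span}G_I,\qquad(h+Md-Gx)_I=0. \tag{6}$$

The last condition imposes $|I|$ equations on a space of dimension $|I|$. If $h=0$, it gives $d^TMd=0$, hence $d=0$ and then $x=0$. So (6) has a unique solution $(d(I),x(I))$, which is linear in $b$. We divide the indices $i\in I$ into three types.

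*Type 1: $G_i$ is a combination of the other rows of $G_I$.* Then $d(I)_i$ is a nonzero linear form in $b$. To see this, choose $d$ supported in $I$ with $G^Td=0$ and $d_i\ne0$. Solve $h+Md-Gx=0$ for $x$ from the last $n$ rows and for $b$ from the first $m$ rows. Projecting $x$ onto $\operatorname{span}G_I$ gives a solution of (6).

*Type 2: $i$ is the sign constraint of a variable that occurs in no other row of $G_I$.*

*Type 3: all other cases.* There is $\xi\in\operatorname{span}G_I$ with $G_i\xi=1$ and $G_l\xi=0$ for $l\in I\setminus\{i\}$. We claim that $\xi^Tx(I)$ is a nonzero linear form in $b$. Put $x=\xi$ if $i\le m$, and $x=\xi+e_j$ if $i=m+j$. Then $x\in\operatorname{span}G_I$, all sign constraints in $I$ hold with equality at $x$, and $x\neq0$ because Type 2 is excluded. For $b=Ax$, the pair $(0,x)$ solves (6), and $\xi^Tx=\|x\|^2>0$.

Let $\mathcal H$ be the union of the zero sets of all these forms, and let $b\notin\mathcal H$. Given a steady state for $F$, let $I\supseteq F$ be the complement of $S$. Then $(d,\hat x)$ solves (6). After a calm sweep $k$ that respects $F$, the multipliers in $S$ vanish and those in $F$ are positive. It remains to consider $i\in I\setminus F$.

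For Type 1 we have $d_i>0$, so $z_i^{k+1}\ge d_i-\delta>0$ if $\delta$ is small.

For Type 3, admissibility gives $\xi^Tc=0$, so $z_i^{k+1}=-\xi^Tx^{k+1}$. Since $\xi^T\hat x\ne0$, this multiplier is nonzero, and hence positive, if $\delta$ is small.

For Type 2, with $i=m+j$, admissibility gives $c_j=0$. The update is then $z_i^{k+1}=((1-\omega)z_i^k)_+$. It preserves the sign if $\omega<1$ and gives zero if $\omega\ge1$.

In every case $i$ has the same status after both sweeps. There are finitely many sets $F$, so one $\delta$ serves for all of them. ∎

THEOREM 1. Let $b\notin\mathcal H$ and let (1) be solvable. For every fixed starting point,

$$\nu(\varepsilon)=O\big(\log^m(1/\varepsilon)\big)\qquad(\varepsilon\to0),$$

and the last change occurs within $O(1/\varepsilon)$ sweeps.

PROOF. The first $k_0$ sweeps contribute $O(\log t)$ changes, so we consider only later ones. Take $\delta$ from Proposition 3, and take $\rho$ from Proposition 2, common to all admissible sets. A *window* for $F$ is a string of at most $t$ consecutive sweeps that respect $F$. Put

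$$\operatorname{nul}F=|F|-\operatorname{rank}G_F\le m.$$

*Step 1. A window for an admissible $F$ contains $O((\log t)^{m-\operatorname{nul}F})$ changes.*

We use downward induction on $\operatorname{nul}F$. Let $T$ be the first sweep of the window with $\|\Delta^T-d\|\le\rho$. If there is none, let $T$ be the first index after the window. By Propositions 2 and 3, no sweep of the window after $T$ changes the working set.

For $k<T$ in the window, Proposition 2a) gives $V^k\ge\gamma\rho^2(T-k)$. Let $\bar F$ be the complement of $F$. Since $x^k$ is bounded and $\hat w_F=0$,

$$T-k=O(1+\|z^k_{\bar F}\|). \tag{7}$$

By admissibility, $G_{\bar F}^Tz^k_{\bar F}+x^k\in\operatorname{span}G_F$. Hoffman's bound therefore puts $z^k_{\bar F}$ within $O(1)$ of the cone

$$P=\{p\ge0:G_{\bar F}^Tp\in\operatorname{span}G_F\}.$$

If $P=\{0\}$, then (7) gives $T-k=O(1)$ and we are done. This covers the case $\operatorname{nul}F=m$.

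Otherwise fix finitely many nonzero generators of $P$. When a point of $P$ is written as a nonnegative combination of them, one term carries a fixed fraction of its norm. The support $F'$ of that generator satisfies $\operatorname{nul}(F\cup F')>\operatorname{nul}F$. By (7) there are constants $\beta,C_1>0$ such that, whenever $T-k\ge C_1$, some such $F'$ has

$$z_i^k\ge\beta(T-k)\qquad(i\in F').$$

The steps are bounded. So, after enlarging $C_1$, the next $\lceil\beta'(T-k)\rceil$ sweeps form a window for $F\cup F'$, where $\beta'\in(0,1)$ is a constant. Repeating this, we cover all but $O(1)$ of the sweeps before $T$ by $O(\log t)$ windows for admissible sets of larger nullity. The induction hypothesis completes the step.

*Step 2. Windows of length proportional to $t$.*

Let $Y=\{y\ge0:G^Ty=c\}$. By Hoffman's bound, $z^k$ is within $O(1)$ of $tY$. Every point of $Y$ dominates a convex combination of the vertices of $Y$, and hence a fixed fraction of one vertex. The support $F$ of that vertex is admissible, and $z^k_i=\Omega(t)$ for $i\in F$. Thus every sweep begins a window of length $\Omega(t)$ for some vertex support. By Step 1, it remains only to show that there are no changes after $O(t)$ sweeps.

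*Step 3. The last change.*

Suppose that sweep $k$ respects a vertex support $F$ and $\|\Delta^k\|\le\rho$. By (3), $X_F(h+(M-Q)\Delta^k)$ is nonempty. After reducing $\rho$, closedness implies that $X_F(h)$ is nonempty. By complementary slackness it is the optimal set of (1). The steady state for $F$ is therefore $(0,\bar x,h-G\bar x)$, and its function $V^k$ is

$$\bar V^k=\tfrac12\|x^k-\bar x\|^2+(h-G\bar x)^Tz^k .$$

This differs from the function in (4) by a quantity independent of $k$. So it decreases by at least $\gamma\|\Delta^k\|^2$ in every sweep. Also $\bar V^{k_0}=O(t)$.

Choose $\delta'>0$ with $\delta'^2/2\le\gamma\rho^2$, and let $\rho'\le\rho$ correspond to $\delta'$ in Proposition 2b). Some sweep $k_1=O(t)$ has $\|\Delta^{k_1}\|\le\rho'$. It is $\delta'$-calm, so $\bar V^{k_1+1}\le\gamma\rho^2$. Every later sweep then has $\|\Delta^k\|\le\rho$, and is $\delta$-calm for each vertex support that it respects. By Step 2, any two consecutive sweeps respect a common vertex support. Proposition 3 now excludes changes after sweep $k_1+1$. ∎

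Theorem 1 does not require the solution of (1) to be unique. The next result shows that its condition on $b$ cannot be replaced by the assumptions of [4, Theorem 3].

PROPOSITION 4. For every $\omega\in(1,2)$ there are a starting point and a program (1) with $m=4$, $n=2$ such that $\nu(\varepsilon)=\Omega(1/\varepsilon)$, although linear independence and strict complementarity hold at $\bar x$.

PROOF. Put $a=\omega-1$, $f=(1,1)^T/\sqrt2$, $f'=(1,-1)^T/\sqrt2$ and $s=2+a/(1-a+a^2)$. Maximize $f^Tx$ over $x\ge0$ subject to

$$(\sqrt a\,f+f')^Tx\le\sqrt a\,s,\qquad f^Tx\le2,\qquad f^Tx\le1,\qquad f^Tx\le2 .$$

Here $\bar x=f$. Only the third constraint is active there, and its multiplier is $1$.

Start from $u^0=(0,\frac13,\frac13,\frac13)$ and $v^0=0$, so that $x^0=0$. By Proposition 1, multipliers 2, 3 and 4 stay positive for $\Omega(t)$ sweeps. During that time their three updates multiply $r=f^Tx-s$ by $-a^3$. Put $\pi=\sqrt a\,z_1$. While $v=0$, a sweep acts by

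$$\pi^{\rm new}=a\,r_+,\qquad r^{\rm new}=-a^3(r+\pi-\pi^{\rm new}).$$

The first sweep gives $(r,\pi)=(a^3s,0)$. From $(r,0)$ with $0<r\le a^3s$, the next three states are

$$\big(-a^3(1-a)r,\ ar\big),\qquad(-a^4\lambda r,\ 0),\qquad(a^7\lambda r,\ 0),$$

where $\lambda=1-a^2(1-a)\in(0,1)$.

In these states $|f'^Tx|=\pi/\sqrt a$ and $f^Tx$ is $s$ plus the first component. Since $a^3(\sqrt a+a^3(1-a))<1$, we have $|f'^Tx|<f^Tx$ in each of them. So $x>0$, and $v$ does remain zero. The first constraint therefore enters the working set every third sweep, for $\Omega(t)$ sweeps. ∎

## 5. LINEAR PROGRAMS WITH NESTED SPIRALS

Suppose that the rows of $G$ are divided into *basic*, *special* and *idle* rows, and that the basic rows $F_0$ form a nonsingular $n\times n$ matrix. For a vector $p$ indexed by the special rows, let $Zp$ be the vector in the kernel of $G^T$ with special part $p$ and idle part zero. The *reduced pair* is

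$$N=Z^TMZ,\qquad q=Z^Th .$$

The matrix $N$ is positive definite, but in general not symmetric. The vector $q$ consists of the slacks of the special rows at the point $G_{F_0}^{-1}h_{F_0}$. The slacks of the idle rows at this point will be called the *idle slacks*.

We call $p$ a *mode* if each special index is of one of two kinds:

- *stuck*: $p_i=0<(Np+q)_i$;
- *moving*: $p_i\ne0=(Np+q)_i$.

Given a mode, put $d=Zp$, and determine $\hat x$ so that $\hat w=h+Md-G\hat x$ vanishes on $F_0$. The special part of $\hat w$ is $Z^T\hat w=Np+q$. Its idle part differs from the idle slacks by a vector that depends only on $G$, $\omega$ and $p$. If the idle part is positive, then $(d,\hat x,\hat w)$ is a steady state for the admissible set

$$F=F_0\cup\{i:p_i<0\}, \tag{8}$$

and $S$ consists of the stuck and the idle indices.

Since $M$ depends linearly on $GG^T$, different groups of variables contribute additively to $N$. Consider a group that occurs in $A$ only in special rows, with coefficient matrix $A'$, and whose sign constraints are basic. The corresponding part of $Zp$ is $(p,A'^Tp)$. Writing $A'A'^T=L'+D'+L'^T$, we find that the group contributes

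$$D'/\omega+L'+(1/\omega-1)A'A'^T=\frac1\omega\big[(2-\omega)D'+L'+(1-\omega)L'^T\big]. \tag{9}$$

Now let $N$ be any $3\times3$ matrix with nonzero principal minors of order two, let $q>0$, and read indices modulo 3. Define $p^i$ by

$$p^i_{i+1}=0,\qquad(Np^i+q)_i=(Np^i+q)_{i-1}=0 .$$

We call $(N,q)$ a *spiral* if

$$p^i_i<0<p^i_{i-1},\qquad(Np^i+q)_{i+1}>0\qquad(i=1,2,3). \tag{10}$$

In mode $p^i$, multiplier $i$ drains, multiplier $i-1$ grows, and the third is stuck. Being a spiral is an open condition, and it is preserved when special rows are multiplied by positive numbers.

PROPOSITION 5. For every $\omega\in(0,2)$ there is a system $A_0x\le b_0$, $x\ge0$, with three special rows in $A_0$, whose reduced pair is a spiral. Its idle slacks can be made arbitrarily large by changing $b_0$, without changing the pair. For $\omega\ge3/2$ the matrix $A_0$ is $3\times1$. Otherwise it has three more rows than columns.

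PROOF. Let $\omega\ge3/2$. Take the special rows $x\le3$, $-x\le4$, $x\le5$, and let the sign constraint be basic. Put $a=\omega-1$ and $\bar a=2-\omega$. By (9),

$$\omega N=\begin{bmatrix}\bar a&a&-a\\-1&\bar a&a\\1&-1&\bar a\end{bmatrix},\qquad q=(3,4,5)^T .$$

The principal minors of order two of $\omega N$ all equal $\bar a^2+a$. The vectors $p^1,p^2,p^3$ are positive multiples of

$$(-3\bar a-5a,\ 0,\ 3-5\bar a),\qquad(4a-3\bar a,\ -3-4\bar a,\ 0),\qquad(0,\ 5a-4\bar a,\ -4-5\bar a).$$

They have the required signs because $\bar a\le\frac12\le a$. The other cofactors of $\omega N$ equal $1$, $a$ or $a^2$, and its determinant is $\bar a^3+2a\bar a$. Hence $N^{-1}$ has positive entries, and

$$(Np^i+q)_{i+1}=(N^{-1}q)_{i+1}/(N^{-1})_{i+1,i+1}>0 .$$

For general $\omega$, put $f=e_2-e_3$, $f'=e_1-e_3$ and

$$J=f'f^T-ff'^T=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.$$

The pair $(J,\mathbf 1)$ is a spiral, with $p^i=e_{i-1}-e_i$. It is therefore enough to approximate $J$.

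Let $R$ be the $4\mu\times3$ matrix whose rows are $\mu$ copies each of $f^T/\mu$, $f'^T/\mu$, $-f^T/\mu$ and $-f'^T/\mu$, in this order. Then $\mathbf 1^TR=0$. For $\theta,\Lambda>0$ put

$$A_0=\begin{bmatrix}-\theta R^T\\ \mathbf 1e_1^T+\theta E\end{bmatrix},\qquad b_0=\Lambda A_0\mathbf 1+(1,1,1,0,\dots,0)^T .$$

The first three rows are special, the other $4\mu$ rows are basic, and the sign constraints are idle. Then $Zp=(p,Rp,0)$ and $q=\mathbf 1$, and the idle slacks equal $\Lambda$.

As $\theta\to0$, the special rows tend to zero and the Gram matrix of the basic rows tends to $\mathbf 1\mathbf 1^T$. Hence

$$N\to\frac1\omega\sum_iR_i^TR_i+\sum_{i>l}R_i^TR_l=J+\frac{2-\omega}{\omega\mu}\,(ff^T+f'f'^T).$$

Choose $\mu$ large and then $\theta$ small. ∎

We now couple several spirals so that each turn of one of them restarts the next.

THEOREM 2. For every $\omega\in(0,2)$ there is an integer $\kappa$, equal to $3$ if $\omega\ge3/2$, such that the following hold for every $\ell\ge1$.

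a) There is a nonempty open set of data $(A,b,c)$, with $m=\kappa\ell$ and $n\le(\kappa+1)\ell$, on which (1) has a unique solution satisfying linear independence and strict complementarity. Each of these programs has a starting point, independent of $\varepsilon$, for which

$$\liminf_{\varepsilon\to0}\ \nu(\varepsilon)/\log^\ell(1/\varepsilon)>0. \tag{11}$$

b) If $\omega=1$, there are $A$ and $c$, with $m=\kappa\ell$, and a nonempty open set of vectors $b$, for which the same conclusions hold with $y^0=0$.

PROOF. *Step 1. The coupling.*

Let $\kappa$ be the number of rows of $A_0$ in Proposition 5. Scale the special rows so that the reduced pair is $(N_0,\mathbf 1)$. Choose $\sigma>0$ so small that $(N_1,\mathbf 1)$ is still a spiral, where

$$N_1=N_0+\sigma(2/\omega-1)E.$$

From now on $p^1,p^2,p^3$ belong to this spiral.

Since $\mathbf 1^Tp^i=-(p^i)^TN_1p^i<0$, we have $0<p^i_{i-1}<|p^i_i|$. Fix $K$ such that, for all $i$,

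$$\frac2K\le|p_i^i|\le\frac K2,\qquad\frac2K\le\frac{p^i_{i-1}}{|p^i_i|}\le1-\frac2K. \tag{12}$$

The vectors $p^i$ are linearly independent by diagonal dominance. Define $\varphi$ and $g$ by

$$\varphi^Tp^3=1,\qquad\varphi^Tp^2=\varphi^Tp^1=0,\qquad g=-e_3-\alpha N_1e_3 .$$

Here $\alpha>0$ is chosen so small that $\alpha\le1/(2K^5)$ and $\mathbf 1+\alpha\varphi_3g>0$. Let $\Gamma$ be the $3\ell\times3\ell$ matrix with blocks $g\varphi^T$ immediately below the block diagonal and zeros elsewhere.

Consider the model pair

$$\big(\operatorname{diag}(N_1,\dots,N_1)+\Gamma,\ \mathbf 1\big). \tag{13}$$

Its $\ell$ blocks of coordinates will be called *levels*. For $1\le j\le\ell$ and $i=1,2,3$, let $p(j,i)$ be the vector that equals

- $p^2$ on the levels before $j$;
- $p^i$ on level $j$;
- $\alpha e_3$ on level $j+1$, if $i=3$ and $j<\ell$;
- zero on all other levels.

Each $p(j,i)$ is a mode of (13). On levels up to $j$ the coupling term vanishes because $\varphi^Tp^2=0$, and (10) applies. If $i=3$, the vector $Np+q$ equals $\alpha N_1e_3+\mathbf 1+g=e_1+e_2$ on level $j+1$, and $\mathbf 1+\alpha\varphi_3g>0$ on level $j+2$. On all remaining levels it equals $\mathbf 1$.

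The principal submatrices of the matrix in (13) are nonsingular. So these modes persist, with the same signs and stuck indices, under small perturbations of the pair.

*Step 2. The program.*

Take $\ell$ consecutive copies of the system of Proposition 5, on disjoint variables. Give copy $j$ the right-hand side $\eta^jb_0$, where $\eta>0$ is small. Add $3\ell$ variables whose sign constraints are basic and which occur only in the special rows. Choose their coefficient matrix $A'$ so that

$$A'A'^T=\sigma E+\eta\omega(\Gamma+\Gamma^T).$$

This is possible for small $\eta$. By (9), the reduced matrix is $\operatorname{diag}(N_1,\dots,N_1)+\eta\Gamma+\eta(1-\omega)\Gamma^T$.

Let $\zeta_j=(\zeta_{j,1},\zeta_{j,2},\zeta_{j,3})$ be $\eta^{-j}$ times the special part of $z$ in copy $j$, and scale the equations in the same way. The reduced pair becomes (13), with $\eta^2(1-\omega)\Gamma^T$ added to its matrix.

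Let $\delta>0$ be small in terms of $K$ and $\alpha$. Choose $\eta$ so that the scaled modes are within $\delta/4$ of the vectors $p(j,i)$. Then make the idle slacks positive and so large that all these modes give steady states. Put $c=G_{F_0}^T\mathbf 1$.

On a neighborhood of these data, the modes remain within $\delta/2$ of the vectors $p(j,i)$ and still give steady states. The nonbasic slacks at $G_{F_0}^{-1}h_{F_0}$ remain positive. So do the basic components of the solution $y^*$ of $G^Ty^*=c$ supported on $F_0$. Thus (1) has a unique solution with the stated properties. Fix any program in this neighborhood.

Start from $y^0=y^*+\beta Ze_3$, where $e_3$ is the third special coordinate of level 1 and $\beta>0$ is small. Then $x^0=0$. By Proposition 1, $x^k$ is bounded for all $k$, and no component of $z$ or $\zeta$ changes by more than a constant $C$ in one sweep.

*Step 3. Following a mode.*

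Suppose that the stuck and idle multipliers of mode $(j,i)$ are at most a constant $B$ at some iterate. The corresponding $V^k$ is then bounded. By Proposition 2, as long as the sweeps respect the set (8), they consist of $O(1)$ *transitional* sweeps followed by calm ones. The number of transitional sweeps may depend on $B$.

We choose the tolerance in Proposition 2 so that, in a calm sweep, the increment of $\zeta$ is within $\delta$ of $p(j,i)$. After such a sweep the stuck and idle multipliers are zero.

Suppose now that level $j$ follows $p^i$, through one mode or several, from $\zeta_{j,i}=s$ and $\zeta_{j,i-1}\le C$ until $\zeta_{j,i}\le C$ for the first time. Suppose also that there are $o(s)$ transitional sweeps. We call this a *phase*. After $\tau$ sweeps of it, the displacement of $\zeta_j$ differs from $\tau p^i$ by at most $\delta\tau+o(s)$. By (12), for small $\delta$ and large $s$,

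$$\frac sK\le\text{duration}\le Ks,\qquad\frac sK\le\text{final value of }\zeta_{j,i-1}\le\Big(1-\frac1K\Big)s. \tag{14}$$

If the phase is spent in mode $(j,3)$ with $j<\ell$, and $\zeta_{j+1,3}\le C$ initially, then in the same way

$$\alpha s/K\le\text{final value of }\zeta_{j+1,3}\le K\alpha s. \tag{15}$$

*Step 4. The nested runs.*

We say that level $j$ is *loaded with $s$* if $\zeta_{j,3}=s$ and the following are at most $C$:

- $\zeta_{j,1}$ and $\zeta_{j,2}$;
- all coordinates of the levels after $j$;
- $\zeta_{l,3}$ for $l<j$;
- all idle multipliers.

We prove the following claim by downward induction on $j$.

*There is a constant $s_j$ such that, if level $j$ is loaded with $s\ge s_j$, the iterates perform a run with these properties. It lasts at most $K^2s$ sweeps and uses only modes $(j',i)$ with $j'\ge j$. It has $O((\log s)^{\ell-j+1})$ transitional sweeps and $\Omega((\log s)^{\ell-j+1})$ changes. It ends with level $j$ loaded with a value below $s_j$. This description holds for as long as the basic multipliers and the coordinates $\zeta_{l,2}$, $l<j$, stay positive.*

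A run consists of *turns*, repeated while the load is at least $s_j$. We take $s_j$ large compared with all the constants of level $j+1$. A turn with load $s$ has three phases.

*First phase.* The stuck and idle multipliers of mode $(j,3)$ are at most $C$. So this mode is followed until $\zeta_{j,3}\le C$. Then $\zeta_{j,1}=0$ and $\zeta_{j,2}\ge s/K$. If $j<\ell$, level $j+1$ is now loaded with a value in the range (15), which exceeds $s_{j+1}$.

*Second phase.* If $j<\ell$, a run of level $j+1$ takes place. It lasts at most $K^3\alpha s$ sweeps, and level $j$ follows $p^2$ in all its modes. During any initial part of it, $\zeta_{j,2}$ loses at most

$$K^4\alpha s+o(s)\le s/(2K)+o(s).$$

Thus $\zeta_{j,2}$ stays above $s/(3K)>C$, which verifies the additional proviso needed for that run.

After the run, or immediately if $j=\ell$, the stuck and idle multipliers of mode $(j,2)$ are bounded by a constant independent of $s_j$. This mode is followed until $\zeta_{j,2}\le C$. That takes $\Omega(s)$ sweeps, so the last of them are calm. In particular $\zeta_{j,3}=0$ and all later levels vanish. The whole phase has $O((\log s)^{\ell-j})$ transitional sweeps, so (14) applies.

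*Third phase.* Mode $(j,1)$ is followed until $\zeta_{j,1}\le C$. Level $j$ is then loaded again. By (14), the new load lies between $s/K^3$ and $(1-1/K)^3s$.

Summing (14) over the phases bounds the length of the run by $Ks\sum_{i\ge0}(1-1/K)^i=K^2s$. There are $O(\log s)$ turns, which gives the bound on transitional sweeps.

Among the turns, $\Omega(\log s)$ have load at least $\sqrt s$. If $j=\ell$, each contains a change, because $\zeta_{\ell,3}$ passes from a positive value to zero. If $j<\ell$, each contains $\Omega((\log s)^{\ell-j})$ changes, by (15) and the induction hypothesis. This proves the claim.

*Step 5. Proof of a).*

Initially level 1 is loaded with $s=\beta t/\eta$. During its run the idle multipliers are $O(1)$. By the bounds on duration and on transitional sweeps, the special part $z_{\rm sp}$ of $z$ has norm at most $K'\beta t+o(t)$, with $K'$ independent of $\beta$. Since $G^Tz=tc+O(1)$,

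$$z_{F_0}=ty^*_{F_0}+(Zz_{\rm sp})_{F_0}+O(1).$$

For small $\beta$ the basic multipliers therefore stay above a positive multiple of $t$. The run is completed, and (11) follows.

*Step 6. Proof of b).*

Let $\omega=1$, and take a program and its starting point $(u^0,v^0)$ from a). Then $v^0=A^Tu^0-c$. Add one variable, with column $\theta a$ and objective coefficient $-1/\theta$, and declare its sign constraint basic. Choose $a\in R^m$ so that

$$\operatorname{tril}(AA^T+\theta^2aa^T)\,u^0=Ac-a, \tag{16}$$

where $\operatorname{tril}$ denotes the lower triangular part, diagonal included. At $\theta=0$ this equation determines $a$. The implicit function theorem gives a bounded solution for small $\theta>0$.

Fix such a $\theta$. The new column is small, so the modes and steady states of Step 2 persist. The old basic components of $y^*$ and $Z$ are unchanged, and the new component of $y^*$ is large.

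By (2) and (16), a sweep from zero with $\varepsilon=0$ produces exactly $u^0$, then $v^0$, and then the new multiplier $1/\theta+\theta a^Tu^0>0$. This is the point $y^*+\beta Ze_3$ of the enlarged program. A sweep is a Lipschitz function of $\varepsilon b$. So, for $b$ in a neighborhood,

$$z^1=t(y^*+\beta Ze_3)+O(1),\qquad x^1=O(1).$$

After enlarging $C$, level 1 is loaded with $\beta t/\eta+O(1)$ at the first iterate. Steps 3 to 5 apply from there. ∎

COROLLARY 1. For $\omega\in[3/2,2)$ and $m$ divisible by 3, the exponent $m$ in Theorem 1 cannot be replaced by any number smaller than $m/3$. For each fixed $\omega\in(0,2)$, it cannot be replaced by $o(m)$. Both statements remain true if any set of data of measure zero is excluded.

PROOF. The open sets of Theorem 2a) have positive measure. ∎

We have not determined the exact exponent between these bounds.

REMARK 2. For $\ell=1$ no coupling variables are needed. Thus for $\omega\in[3/2,2)$ the one-variable program

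$$\max\ -x\quad\text{s.t.}\quad x\le3,\ \ -x\le4,\ \ x\le5,\ \ x\ge0,$$

started from $u^0=(0,0,\beta)$ and $v^0=1+\beta$ with small $\beta>0$, already has $\nu(\varepsilon)=\Omega(\log(1/\varepsilon))$.

REMARK 3. The innermost turns counted in Step 4 have loads $\Omega(t^{2^{-\ell}})$, so each of their phases lasts at least a fixed positive power of $1/\varepsilon$ sweeps. The bound (11) therefore persists if the working set is inspected only at fixed intervals, in the spirit of Remark 4 of [4]. It also bounds from below the number of jumps of any acceleration that follows the SOR iterates and skips at most one stretch of constant working set at a time.
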